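# A complexity dichotomy for linear piecewise-deterministic Markov processes with many families of renewal events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems whose state is reset by linear maps at the events of one Poisson process and of $m$ independent renewal processes. Soltani and Singh gave finite matrix formulas for the moments when $m=1$ and left larger $m$ open. We fix the density $f$ of the renewal intervals, assume only that it is continuous almost everywhere, and take $m$ and the matrices as input. If $f$ is exponential with a rational rate, stability of the first two moments can be decided in polynomial time. For every non-exponential $f$, we prove that the problem is PSPACE-hard under polynomial-time Turing reductions. It remains NP-hard when the moments are promised to decay or grow at any prescribed exponential rate. For second moments, this last conclusion also holds with just two renewal families, if their intervals are uniform on a range given in binary as part of the input. These results are complemented by an example on stable protein networks, where comparing two steady-state means exactly is #P-hard for every non-exponential density with finite mean. In summary, unless P = PSPACE, no non-exponential law in this class admits an efficient stability test for arbitrarily many families.

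## I. Introduction

Piecewise-deterministic Markov processes (PDMPs) describe systems that follow differential equations between random events [1]. When the flow and the resets are linear, the moments can often be analyzed with finite matrices. This is so for Markov switching [2], for one renewal process [3], and for semi-Markov switching [4]. Soltani and Singh [5] obtained stability conditions and steady-state moments for one Poisson family of resets combined with one generally-distributed family. They observed that further Poisson families are easily added, and posed the case of several generally-distributed families as an open problem. For that case, Antunes, Hespanha and Silvestre [6] characterize mean-square stability by the spectral radius of an integral operator. Its discretizations grow exponentially with the number of families.

It is natural to hope that this growth can be avoided. The families are independent and the state has no effect on their timing, so perhaps convenient laws, such as Erlang or nearly exponential ones, still lead to small formulas. We show that, unless P = PSPACE, no non-exponential density that is continuous almost everywhere admits a polynomial-time stability test when the number of families can grow. Even coarse approximation of the growth rate is NP-hard.

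Hardness is well known for worst-case and almost-sure growth rates of switched systems [7], [8]. Those results do not concern moments of fixed order, which are tractable in the models of [2]–[5]. Timed automata also encode polynomial-space computations in their clocks [9], but they can test and reset those clocks, whereas our systems can only watch the events occur. We borrow the representation of automata by matrices as in [7], majority voting from [10], and the encoding of Boolean variables by widely separated frequencies from [11]. The rise to PSPACE at exponential precision has a precedent in the eigenvalue problems of [12]. Our main step is to build a reusable memory from the order in which two identical renewal processes fire.

As an application, we consider networks of proteins that are synthesized, decay, and convert into one another at random times. These networks are always stable, yet their exact steady-state means encode permanents. We first describe the model, then state the results on stability, and finally treat the protein networks. Detailed proofs are in the Appendix.

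## II. Model formulation

The PDMPs considered here have three ingredients.

1. **Continuous dynamics.** Between events, the state $\mathbf x\in\mathbb R^n$ obeys
$$\dot{\mathbf x}=\hat a+A\mathbf x .$$

2. **Exponentially-distributed resets.** At the events of a Poisson process of rate $h$, the state changes as $\mathbf x\mapsto J_0\mathbf x$.

3. **Generally-distributed resets.** At the events of family $i\in\{1,\dots,m\}$, the state changes as $\mathbf x\mapsto J_i\mathbf x$. The intervals between these events are independent, with density $f$ on $(0,\infty)$. A timer $\tau_i$ records the time since the last event of family $i$.

All families are independent, and $\langle\cdot\rangle$ denotes expectation. We call $f$ exponential if it agrees almost everywhere with an exponential density.

Affine terms do not enter the stability conditions of [5], so we take $\hat a=0$ except in Section IV. The growth rates of the first two moments are
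$$
\lambda_1=\limsup_{t\to\infty}\frac1t\log\sup\|\langle\mathbf x(t)\rangle\|,\qquad
\lambda_2=\limsup_{t\to\infty}\frac1t\log\sup\langle\|\mathbf x(t)\|^2\rangle ,
$$
where the suprema are over $\|\mathbf x(0)\|\le1$ and all possible initial timers.

The input to an algorithm consists of $h,A,J_0,\dots,J_m$, with rational entries written in binary. Both $n$ and $m$ may vary. Except in Theorem 3, the density $f$ is fixed and is not part of the input.

A *stability test* for the $p$th moment must answer "stable" if $\lambda_p<0$ and "unstable" if $\lambda_p>0$. It may give either answer if $\lambda_p=0$. A *test with margin $M$* need only be correct when $|\lambda_p|\ge M$, where the integer $M\ge1$ is given in unary.

Hardness always refers to polynomial-time Turing reductions. For example, a task is PSPACE-hard if every problem solvable with polynomial memory can be solved in polynomial time using any subroutine that performs the task.

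## III. Complexity of statistical moments

### A. Deciding stability

**Theorem 1.** *Fix $p\in\{1,2\}$ and a density $f$ that is continuous almost everywhere.*

*(a) If $f$ is exponential with a rational rate, then $\lambda_p<0$ can be decided in polynomial time.*

*(b) If $f$ is not exponential, then testing stability of the $p$th moment is PSPACE-hard. This holds even when $A=0$ and every $J_i$ is nonnegative with at most one nonzero entry in each column.*

*(c) If $f$ is phase-type with rational parameters, then $\lambda_2<0$ can be decided in polynomial space. For non-exponential laws of this kind, the problem is therefore PSPACE-complete.*

We sketch the proof of (b). Take two families that both fire near time $0$ and again near time $a+b+c$. Suppose the pair has exactly two events in between, near $a$ and $a+b$. The likelihoods that these come from the same family, or from different families, are
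$$
\begin{aligned}
W_+&=f(a)\,f(b)\,f(c)\,f(a+b+c),\\
W_-&=f(a)\,f(b+c)\,f(a+b)\,f(c).
\end{aligned}\tag{1}
$$
They agree almost everywhere only for the exponential law. For any other law, the label of the second event is a noisy copy of the label of the first, possibly inverted.

A linear system can write a bit into this channel by resetting its state to zero when the first label is not the desired one. Majority voting makes reading reliable, and a run of further events erases the bit so that the pair can be reused. The surviving trajectories then carry out a computation of exponential length, and the state is doubled each time that computation accepts. The rate at which trajectories are lost depends on $f$ in an unknown way, so we measure it first, using the stability test itself. The details are in Appendices A–C.

For a gamma density of shape $\alpha$, taking $a=b=c$ gives $W_+/W_-=(3/4)^{\alpha-1}$. Thus every shape $\alpha\ne1$ is hard, however close it is to $1$.

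The theorem also limits Lyapunov methods. If every stable system had a certificate of polynomial size that could be checked in polynomial time, then PSPACE would equal $\mathrm P^{\mathrm{NP}}$. This applies, for example, to solutions of linear matrix inequalities of polynomial order and bit length.

### B. Approximating the growth rate

The systems used for Theorem 1 lie exponentially close to the stability boundary. The next result shows that hardness persists far from it.

**Theorem 2.** *Fix $p\in\{1,2\}$ and a non-exponential density $f$ that is continuous almost everywhere. Testing stability of the $p$th moment with margin $M$ is NP-hard, for every $M\ge1$ and for the same class of matrices as in Theorem 1(b).*

Consequently, unless P = NP, no polynomial-time moment closure or other approximation can estimate $\lambda_p$ with a uniformly bounded additive error. The proof uses the same memory to check a Boolean assignment repeatedly (Appendix C).

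In Theorems 1 and 2 the law is fixed and the number of families grows. If the law may instead become nearly periodic, two families are enough.

**Theorem 3.** *Consider systems with no Poisson family, skew-symmetric $A$, and two renewal families whose intervals are uniform on $[1-\delta,1+\delta]$. The rational number $\delta\in(0,1)$ is given in binary as part of the input. Testing stability of the second moment with margin $M$ is NP-hard for every $M\ge1$.*

Here the assignment is stored in the digits of the delay between the two families (Appendix D).

## IV. Steady-state levels in protein networks

### A. Model formulation

Let $\mathbf x$ list the levels of $n$ protein species. The first species is synthesized at unit rate, and every species decays at unit rate:
$$\dot{\mathbf x}=e_1-\mathbf x .\tag{2}$$
Each event converts fixed fractions of the species into one another, so $J_0,\dots,J_m$ are nonnegative with unit column sums. The total protein level tends to $1$ on every trajectory. All moments are therefore bounded.

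### B. Mean protein levels

If all families are Poisson, with rates $h_i$, the steady-state mean solves the linear system
$$\Big(I-\sum_i h_i(J_i-I)\Big)\overline{\langle\mathbf x\rangle}=e_1 .$$
With one generally-distributed family, it is given by the matrix formula of [5].

**Theorem 4.** *Let $f$ be any non-exponential density with finite mean. Given a network (2) with any number of families, deciding whether one specified species has a larger steady-state mean than another is #P-hard. The reduction is the same for all such $f$.*

For a $d\times d$ zero-one matrix $G$ and an integer $k\ge0$, Appendix E constructs a network with two species that satisfy
$$
\overline{\langle\mathbf x_+\rangle}-\overline{\langle\mathbf x_-\rangle}
=\kappa_d(f)\,\frac{\operatorname{per}G-k}{k+1},\qquad \kappa_d(f)>0 .\tag{3}
$$
The factor $\kappa_d(f)$ is built from covariances of events in disjoint time intervals, and it vanishes for Poisson timing. Theorem 4 concerns exact comparison. It does not prevent estimating these bounded means to modest accuracy by simulation.

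## V. Conclusion

We have classified interval densities that are continuous almost everywhere by the cost of testing moment stability with many families of resets. Exponential laws with rational rates give polynomial-time tests. Every non-exponential law gives a PSPACE-hard problem, and a growth rate that is NP-hard to approximate. Under standard complexity assumptions, the obstacle noted in [5] therefore cannot be removed by a better choice of variables or of interval law.

These are worst-case statements, and the state dimension grows in all our constructions. Identifying network structures that remain tractable is a natural next step. It would also be useful to know whether Theorem 1(b) holds under many-one reductions.

## Appendix

### A. A characterization of the exponential law

**Lemma 1.** *If $W_+=W_-$ in (1) for almost every $(a,b,c)\in(0,\infty)^3$, then $f$ is exponential.*

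*Proof.* For almost every triple with $f(a)f(c)>0$,
$$f(b)f(a+b+c)=f(a+b)f(b+c).\tag{4}$$
Put $\phi=\min(f,1)$ and
$$f_1(b)=\int_0^\infty\phi(a)f(a+b)\,da,\qquad f_2(b)=\int_0^\infty\phi(c)f_1(b+c)\,dc .$$
Both functions are bounded and continuous on $[0,\infty)$, and $f_1(0)>0$. Integrating (4) against $\phi(a)\phi(c)$ gives $ff_2=f_1^2$ almost everywhere. Hence $f>0$ almost everywhere near $0$.

Integrating (4) against $\phi(a)$ alone now gives $f(b)f_1(b+c)=f_1(b)f(b+c)$ for almost every $b$ and almost every small $c$. Let $[0,L)$ be the largest initial interval on which $f_1>0$. On it, $f/f_1$ is almost everywhere equal to a positive constant.

Thus $f_1$ satisfies (4) whenever $a+b+c<L$, by continuity. Letting $b\to0$ gives Cauchy's equation, so $f_1(t)=f_1(0)e^{-\gamma t}$ on $[0,L)$ for some $\gamma$. If $L$ were finite, continuity would give $f_1(L)>0$, contradicting maximality. Hence $L=\infty$ and $f$ is exponential. ∎

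Now let $f$ be non-exponential and continuous almost everywhere. By Lemma 1, some triple has $W_+\ne W_-$, with $f$ continuous at all six arguments in (1). Moving it slightly, we obtain positive rationals $a,b,c$ and $\varepsilon<\frac12\min(a,b,c,1)$, a sign $\varsigma$, and constants $0<w_1<w_2<w_3$ such that:

- **(A1)** On $[a-\varepsilon,a+\varepsilon]$, the density is positive and any two of its values have ratio at most $\sqrt3$.
- **(A2)** If each argument of $f$ in (1) is moved by at most $\varepsilon$, then $W_\varsigma\in[w_2,w_3]$ and $W_{-\varsigma}\in[0,w_1]$.

Set $\theta=w_2/(w_1+w_2)-\frac12>0$. In Appendices B and C, the constants $C,C_1,C_2$ and those in $O(\cdot)$ depend only on $f$. The reductions need only finitely many rational constants, so $f$ need not be computable.

### B. Simulating a program

A *program* has $s$ registers with values $\pm1$ and a finite set of control states, one of which is marked $q_0$. Each control state names a register. A step reads that register, and then deterministically overwrites it and changes the control state.

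The program *returns within $P$* if some configuration with control state $q_0$ recurs after at most $P$ steps. It is *non-returning* if no run, from any configuration, visits $q_0$ twice.

**Proposition 1.** *Given a program and positive integers $B,k,M$ in unary, one can construct in polynomial time two systems $\Sigma_0(\zeta)$ and $\Sigma_B(\zeta)$ of the form in Theorem 1(b), depending on a rational parameter $\zeta>0$, together with polynomially bounded integers $D,X\ge1$. Put $\eta=2^{-k}$ and $\Theta=Db$. There is a real number $r$, independent of $\zeta$, with $|\log r|\le X$ such that the following hold for $\beta\in\{0,B\}$ and $0<g\le M$.*

*(i) Suppose that $\beta=0$ or that the program is non-returning. If*
$$\zeta^p r(1+2\eta)<e^{-g(\Theta+1)},$$
*then $\Sigma_\beta(\zeta)$ has $\lambda_p\le-g$.*

*(ii) Suppose that $\beta=0$ or that the program returns within $P$. If*
$$\zeta^p r(1-\eta)\,2^{p\beta D/P}\ge e^{g(\Theta+1)},$$
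*then $\Sigma_\beta(\zeta)$ has $\lambda_p\ge g$. The power of $2$ is read as $1$ when $\beta=0$.*

The proof has six steps.

**1) The schedule.** For an odd integer $K$, set
$$D=\Big\lceil\frac{Ka+a+b+c}{b}\Big\rceil,\qquad a'=\frac{\Theta-a-b-c}{K},\qquad \rho=se^{-2\theta^2K}.$$
Then $0\le a'-a<b/K$. We use $D$ *banks* of families. Each bank has $K$ pairs of families for each register, so $m=2sKD$.

Since $D=O(K)$, we can choose $K=O(s+B+k)$ so that $a'-a\le\varepsilon/4$ and
$$
(1+2^{-K})^m(1+4^B\rho)^D\le1+\eta,\qquad
(1-2^{-K})^m(1-\rho)^D\ge1-\eta .\tag{5}
$$
We also take $K$ above a constant depending on $f$, so that $\Theta$ is large.

A pair in bank $d\in\{0,\dots,D-1\}$ has the following target times, repeated with period $\Theta$:

- a *write* at $db$, where exactly one of its two families fires;
- a *read* at $(d+1)b$, where again exactly one fires;
- *anchors* at $(d+1)b+c+ia'$ for $0\le i\le K$, where each of the two fires once.

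The last anchor precedes the next write by $a$. The *spin* of a write or read is $+1$ if the first family of the pair fires, and $-1$ otherwise. The spin of an anchor records in the same way which family fires first. There are $\nu=m(K+2)$ scheduled events in each period.

The Poisson family keeps time. Give it rate $h=N/\Theta$, with the integer $N$ chosen in step 5. The intervals between its events are *slots*, and successive groups of $N$ slots are *blocks*. The $i$th slot of a block has nominal time $i\Theta/N$.

If $N$ is a large enough multiple of $\nu\Theta/\varepsilon$, we can assign each scheduled event its own slot, periodically, within $\varepsilon/8$ of its target. The two events of an anchor get consecutive slots in one block. The reads and writes with target $db$ get consecutive slots in one block, and form a *round*. A round treats the registers in order. For each register, its $K$ reads from bank $d-1$ (mod $D$) are followed by its $K$ writes to bank $d$.

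A block is *good* if all its Poisson events, timed from the start of the block, are within $\varepsilon/20$ of their nominal times. Blocks are independent, and Chernoff's bound gives
$$\Pr(\text{a block is not good})\le2N e^{-N/(C_1\Theta^2)}.\tag{6}$$
We require this to be at most $1/4$, and also $\Theta/N\le\varepsilon/20$. For two scheduled events in the same or adjacent good blocks, the actual separation then differs from the target separation by at most $\varepsilon/2$.

**2) The matrices.** A deterministic automaton reads the labels $0,\dots,m$ of successive events. It counts slots modulo $N$, and *dies* if a scheduled event is missing or an unscheduled one occurs.

In each round, it decodes each register as $\varsigma$ times the majority of the $K$ read spins. It applies the program step to the register named by the control state and leaves the other values unchanged. It then demands that all $K$ write spins of the register equal the resulting value, and dies otherwise.

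The automaton stores only the slot number, the old and new control states, a vote count and a bounded number of bits. It therefore has polynomially many nodes. We add an initial chain that waits three blocks, ignoring all renewal events, and then starts in control state $q_0$.

Index the coordinates of $\mathbf x$ by the nodes and put $A=0$. If label $i$ takes node $v$ to node $v'$, set $J_ie_v=e_{v'}$. If it causes death, set $J_ie_v=0$. Finally, multiply by $\zeta$ at the end of each block, and by $2^\beta$ once in each round that begins in $q_0$. This defines $\Sigma_\beta(\zeta)$.

A trajectory that starts at a basis vector remains a nonnegative multiple of a basis vector. In particular, $\|\langle\mathbf x\rangle\|_1=\langle\|\mathbf x\|\rangle$ along it. By linearity, it suffices to estimate $\langle\|\mathbf x\|^p\rangle$ for such trajectories.

**3) The law of the spins.** Fix the Poisson times, with blocks $1,\dots,j$ good. A *link* is the part of one pair's schedule from an anchor to the next. It is a *storage link* if it contains a write and a read, and an *erasing link* otherwise. Its *bonds* are the products of consecutive spins. An erasing link has one bond and a storage link has three.

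The *weight* of a link is the product of $f$ over the intervals of its two families. Exchanging the families does not change the weight, so it depends on the spins only through the bonds.

By (A1), the two weights of an erasing link have ratio at most $3$. By (A2), a storage link has weight in $[w_2,w_3]$ if its read spin is $\varsigma$ times its write spin, and at most $w_1$ otherwise. Let $\omega_e$ be the weight of link $e$ summed over its bonds. For all event times in the assigned slots,
$$C^{-1}\le\omega_e\le C.\tag{7}$$

The *core* consists of the links of each pair from its last anchor in block $1$ to its first anchor in block $j$. The *prefix* consists of each family's events up to and including the anchor where its core begins. The intervals of all families are independent. Therefore, given the prefix, the density for following the schedule through the core with specified times and spins is the product of the link weights.

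It follows that the event times have density $\prod_e\omega_e$, and that, given these times, the bonds of different links are independent. Condition on the prefix and the times, and reveal the read and write spins of the core in chronological order. Two bounds hold conditionally on the spins already revealed.

- **Writes.** In blocks $3,\dots,j-1$, each value of a write spin has probability between $(1-2^{-K})/2$ and $(1+2^{-K})/2$. Indeed, the write is preceded by $K$ erasing links of the core. Their bonds are independent, with means of absolute value at most $1/2$, so their product has mean of absolute value at most $2^{-K}$. The write spin is this product times a function of other bonds, and the earlier revealed spins depend only on other bonds.

- **Reads.** A read spin in the core equals $\varsigma$ times the preceding write spin of its pair with probability at least $\frac12+\theta$. This bound holds given all bonds except the one between the write and the read, and those bonds determine the earlier spins.

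Given any set of $l$ writes in blocks $3,\dots,j-1$, define a *forced law* $\mathbb Q$ as follows. Each of these writes is set to the value demanded of it, and every other spin is drawn from its conditional law. For $Z\ge0$ depending on the revealed spins, the chain rule gives
$$
\Big(\frac{1-2^{-K}}2\Big)^l\langle Z\rangle_{\mathbb Q}
\le\langle Z;\ \text{the } l \text{ writes are as demanded}\rangle
\le\Big(\frac{1+2^{-K}}2\Big)^l\langle Z\rangle_{\mathbb Q}.\tag{8}
$$
For this purpose, demands are computed as though the automaton never died.

Consider a round that follows a round of forced writes. It makes a *mistake* if some decoded register differs from the value written. By the bound on reads, the number of correct votes for a register dominates a binomial variable with parameters $K$ and $\frac12+\theta$. Hoeffding's inequality gives
$$\mathbb Q(\text{mistake}\mid\text{earlier rounds})\le\rho .\tag{9}$$

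**4) The cost of following the schedule.** Define
$$
y_j=\Big\langle\mathbf 1\{\text{blocks }1,\dots,j\text{ are good}\}\int\prod_e\omega_e\Big\rangle .
$$
The product is over links contained in these blocks, and every scheduled event time is integrated over its slot.

Exactly one link of each pair crosses a given block boundary. By (7) and the independence of blocks,
$$C^{-m}y_jy_{j'}\le y_{j+j'}\le C^my_jy_{j'} .$$
Fekete's lemma, applied to $C^my_j$ and to $C^{-m}y_j$, gives a number $r_0$ with
$$C^{-m}r_0^j\le y_j\le C^mr_0^j\qquad(j\ge1).\tag{10}$$

With probability at least $1/2$, a block is good and all its $\nu$ assigned slots have length at least $1/(4\nu h)$. Slots of good blocks have length less than $1$. Hence
$$\tfrac12(4C\nu h)^{-\nu}\le y_1\le C^\nu .$$
Each block has $m/2$ writes, and we put $r=2^{-m/2}r_0$. Then $|\log r|=O(\nu\log N)$, and $r$ depends on neither $\beta$ nor $\zeta$.

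**5) Proof of (i).** Start at a block boundary after the initial chain, with arbitrary timers. Let $R_j$ count the rounds in the first $j$ blocks that begin in $q_0$, and put
$$\Gamma_j=\big\langle2^{p\beta R_j};\ \text{these blocks are good and the automaton survives them}\big\rangle .$$

Let $j\ge5$. Survival requires the prefix and the core to follow the schedule. The possible prefixes have total probability at most $1$. Bounding the $m$ core links that meet block $1$ or block $j$ by (7), we see that the event times contribute at most $C^my_{j-2}$.

Now force the writes in blocks $3,\dots,j-1$. In blocks $4,\dots,j-1$, the rounds between successive mistakes form a true run of the program. If the program is non-returning, it follows that
$$R_j\le4D+1+\#\{\text{mistakes in blocks }4,\dots,j-1\}.$$
By (8) and (9),
$$
\Gamma_j\le C^my_{j-2}\Big(\frac{1+2^{-K}}2\Big)^{m(j-3)/2}4^{B(4D+1)}(1+4^B\rho)^{Dj}.
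$$
This also holds for any program when $\beta=0$. For $j<5$ we simply use $\Gamma_j\le4^{BDj}$. By (5) and (10), an integer $X=\lceil C_2(\nu\log N+BD)\rceil$ satisfies $X\ge|\log r|$ and
$$\Gamma_j\le e^X\big(r(1+\eta)\big)^j\qquad(j\ge0).\tag{11}$$

It remains to allow blocks that are not good. The node and timers at block boundaries form a killed Markov chain. Weight its transition kernel by $e^{gT}2^{p\beta R_1}$, where $T$ is the duration of the block. Split the weighted kernel as $\mathcal G+\mathcal B$, according to whether the block is good.

Good blocks last at most $\Theta+1$. In the operator norm on bounded functions, (11) gives
$$\|\mathcal G^j\|\le e^X\big(e^{g(\Theta+1)}r(1+\eta)\big)^j .$$
If $h\ge4M$, then $\langle e^{2MT}\rangle=(1-2M/h)^{-N}\le e^{4M\Theta}$. Cauchy–Schwarz and (6) yield
$$\|\mathcal B\|\le4^{BD}e^{2M\Theta}\sqrt{2N}\,e^{-N/(2C_1\Theta^2)} .$$
Since $X$ grows only logarithmically in $N$, a polynomially large $N$ meets all earlier requirements and makes $\|\mathcal B\|\le\eta e^{-2X}$. Fix this $N$.

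In the expansion of $(\mathcal G+\mathcal B)^j$, a term with $i$ factors $\mathcal B$ contains at most $i+1$ powers of $\mathcal G$. Since $e^X\|\mathcal B\|\le\eta r$, the binomial theorem gives
$$\|(\mathcal G+\mathcal B)^j\|\le e^X\big(e^{g(\Theta+1)}r(1+2\eta)\big)^j .$$

Within a block, $\|\mathbf x\|$ grows by at most $2^{BD}$ before the final multiplication by $\zeta$. Summing over the block that contains $t$, we obtain
$$
e^{gt}\langle\|\mathbf x(t)\|^p\rangle\le4^{BD}\langle e^{gT}\rangle\sum_{j\ge0}\zeta^{pj}\|(\mathcal G+\mathcal B)^j\| .
$$
The series converges under the hypothesis of (i). From any other initial node, the automaton dies or reaches such a block boundary within $3N$ Poisson events, which changes only the constant. Thus $\lambda_p\le-g$.

**6) Proof of (ii).** Start at the beginning of the initial chain, with all timers zero. By (A1), the $l$-fold convolution of $f$ is positive on $(l(a-\varepsilon),l(a+\varepsilon))$. These intervals cover all large times. Since $\Theta$ is large, for every good first block there is positive probability that each pair fires in the two slots of its last anchor in that block.

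Choose register values whose configuration with $q_0$ recurs within $P$ steps. If $\beta=0$, choose any values. For $j\ge5$, consider the event that:

- blocks $1,\dots,j+1$ are good, and the core extending to block $j+1$ follows the schedule;
- the writes in the last round of block $3$ encode the chosen values;
- in blocks $4,\dots,j$, all writes are as demanded and no mistake occurs.

Bound the links that meet blocks $1$ and $j+1$ from below by (7). These two blocks then contribute a positive factor independent of $j$. By (5) and (8)–(10), the event has probability at least
$$
\mathrm{const}\cdot y_{j-1}\Big(\frac{1-2^{-K}}2\Big)^{mj/2}(1-\rho)^{Dj}
\ \ge\ \mathrm{const}\cdot\big(r(1-\eta)\big)^j ,
$$
where the constants are positive and independent of $j$.

On this event, $\|\mathbf x\|\ge\mathrm{const}\cdot\zeta^j2^{\beta Dj/P}$ throughout block $j$. That block lasts at least $\Theta-1$ and ends by time $j(\Theta+1)$. The hypothesis of (ii) therefore gives
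$$\int_0^{j(\Theta+1)}\langle\|\mathbf x(t)\|^p\rangle\,dt\ge\mathrm{const}\cdot e^{gj(\Theta+1)} .$$
Since $g>0$, this implies $\lambda_p\ge g$. ∎

### C. Proofs of Theorems 1 and 2

**Theorem 1(a).** Write $h_i$ for the rate of family $i$. The mean obeys a linear equation with matrix $A+\sum_ih_i(J_i-I)$. The matrix $S=\langle\mathbf x\mathbf x^\top\rangle$ obeys
$$\dot S=AS+SA^\top+\sum_ih_i(J_iSJ_i^\top-S).$$
These are rational linear systems of polynomial order, so the Hurwitz criterion decides their stability in polynomial time.

**Theorem 1(b).** Take a deterministic polynomial-space Turing machine and an input. Encode its tape in the registers, and its state and head position in the control state. From $q_0$, the program writes the initial tape and runs the machine. It goes back to $q_0$ on acceptance and enters a sink on rejection.

Let $P$ be the number of configurations of the program, so that $\log P$ is polynomially bounded. If the machine accepts, the program returns within $P$. Otherwise it is non-returning. Apply Proposition 1 with $B=M=1$ and $\eta\le1/(100P)$.

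We first measure $r$. For a polynomially large $Y$, the test must call $\Sigma_0(2^{-Y})$ stable and $\Sigma_0(2^Y)$ unstable. Polynomially many bisections produce $\zeta_-<\zeta_+\le(1+\eta)\zeta_-$, with the answer "stable" at $\zeta_-$ and "unstable" at $\zeta_+$. Parts (ii) and (i) imply
$$\zeta_-^pr(1-\eta)\le1\le\zeta_+^pr(1+2\eta),$$
and hence $|\log(\zeta_-^pr)|\le4\eta$.

Now test $\Sigma_1(\zeta)$ at $\zeta=(1-\frac1{4P})\zeta_-$. We have
$$
\log\big(\zeta^pr(1+2\eta)\big)\le6\eta-\frac1{4P}<0,
$$
$$
\log\big(\zeta^pr(1-\eta)2^{pD/P}\big)\ge-6\eta+\frac{\log2-1/3}{P}>0 .
$$
By Proposition 1 with a small enough $g$, we get $\lambda_p<0$ if the machine rejects and $\lambda_p>0$ if it accepts.

**Theorem 1(c).** Let $f$ have $q$ phases, all reachable. Recording the phase of each family gives a Markov jump linear system with $q^m$ modes. Its second moments, split by mode, obey a linear equation of order $q^mn(n+1)/2$. Each coefficient is computable in polynomial time.

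Any initial timers give a mixture of modes, and positive timers give every mode positive probability. Also, the initial data $\mathbf x\mathbf x^\top$ in the individual modes span the state space of this equation. Hence $\lambda_2$ is the largest real part of its eigenvalues.

Characteristic polynomials and determinants can be computed in space polylogarithmic in the size of the matrix [13], [14]. Recomputing entries when needed, we can apply the Hurwitz criterion in polynomial space. ∎

**Theorem 2.** Given a 3-CNF formula, use one register for each variable. From $q_0$, the program checks the clauses without changing any register. It goes back to $q_0$ if all are satisfied, and otherwise enters a sink. If the formula is satisfiable, the program returns within a polynomially bounded $P$. If not, it is non-returning.

Put $E=\lceil6M(b+1)\rceil$, and apply Proposition 1 with $B=2EP$ and $\eta=1/16$. Then
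$$ED\log2\ge2M(\Theta+1)+1 .$$
The same bisection, now using a test with margin $M$, gives
$$|\log(\zeta_-^pr)|\le M(\Theta+1)+4\eta .$$
Take $\zeta=2^{-ED}\zeta_-$. Since $6\eta<1$, the displayed inequalities in (i) and (ii) both hold with $\beta=B$ and $g=M$. Thus $\Sigma_B(\zeta)$ has $\lambda_p\le-M$ for an unsatisfiable formula, and $\lambda_p\ge M$ for a satisfiable one. ∎

### D. Proof of Theorem 3

Take a 3-CNF formula with $s$ variables and $q$ clauses. Set
$$E=M+2,\qquad K=2Eq,\qquad Q=100K,\qquad \delta=\frac{2^{-K}}{12qKQ^s}.$$
Associate $\cos^{2K}(Q^i\vartheta)$ with variable $i$, and $\sin^{2K}(Q^i\vartheta)$ with its negation. Let $\phi_j(\vartheta)$ be the sum of the three functions in clause $j$. Then $0\le\phi_j\le3$ and $|\phi_j'|\le6KQ^s$.

Each $\phi_j$ is a cosine polynomial with $O(K)$ terms, rational coefficients and integer frequencies. Hence
$$\phi_j(\vartheta)=u_j^\top e^{A_j\vartheta}v_j,$$
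where $A_j$ is skew-symmetric and all entries are rational with polynomial bit length.

For each clause, the state has an oscillator block with matrix $A_j$ and a scalar that is constant between events. The reset $J_1$ maps scalar $j$ to that multiple of $v_j$, and annihilates the oscillator blocks. The reset $J_2$ maps block $j$ by $2^Eu_j^\top$ to scalar $j+1$ (mod $q$), and annihilates the scalars.

The state survives only while the two families alternate. In each period it is multiplied by $2^E\phi_j(\vartheta)$, where $\vartheta$ is the delay from family 1 to family 2. Successive delays differ by independent symmetric increments of size at most $2\delta$. Over $q$ periods, each $\phi_j(\vartheta)$ therefore changes by at most $2^{-K}$.

*Unsatisfiable formula.* For any $\vartheta$, call variable $i$ true if $\cos^2(Q^i\vartheta)\ge1/2$. Some clause is false, and its function is at most $3\cdot2^{-K}$. The total multiplier over $q$ periods is therefore at most
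$$2^{Eq}\,4^q\,2^{-K}=2^{-Mq}.$$
Hence $\lambda_2\le-2M\log2/(1+\delta)\le-M$.

*Satisfiable formula.* Fix a satisfying assignment and put $\vartheta_0=1/2$. Let $\vartheta_i$ be a point nearest to $\vartheta_{i-1}$ at which the function of the true literal of variable $i$ equals $1$. Then $|\vartheta_i-\vartheta_{i-1}|\le\pi/(2Q^i)$.

The point $\vartheta_*=\vartheta_s$ lies in $[1/4,3/4]$ and satisfies $Q^i|\vartheta_*-\vartheta_i|\le\pi/Q$. Every true literal has value at least $1-K\pi^2/Q^2\ge3/4$ there. So all $\phi_j$ are at least $1/2$ within $2\delta$ of $\vartheta_*$.

Start from $v_1$ with timers $0$ and $1-\vartheta_*$. The first delay is within $2\delta$ of $\vartheta_*$. Each later delay stays in this range with conditional probability at least $1/2$, because any step toward $\vartheta_*$ does so. While it stays there, the families alternate and each period multiplies the state by at least $2^{E-1}$. Consequently,
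$$\lambda_2\ge\frac{2(E-1)\log2}{1+\delta}-\frac{\log2}{1-\delta}\ge M .\qquad∎$$

### E. Proof of Theorem 4

Computing the permanent of a zero-one matrix is #P-hard [15], so (3) and bisection in $k$ prove the theorem. As in the Godsil–Gutman estimator [16], independent mean-zero variables will remove the unwanted terms.

**The network.** Regard the species as the nodes of a probabilistic automaton with transition matrices $J_i$ and initial node $e_1$. The automaton runs for $4d^2$ slots of a Poisson family of rate $1$, and uses only the even-numbered slots. It visits the entries of a $d\times d$ array twice, first by rows and then by columns, with one such slot for each visit.

Each entry owns eight renewal families, split into two groups of four labeled $\alpha=0,1$. For a slot $I$, put
$$Z_\alpha(I)=\big(\xi_1(I)-\xi_2(I)\big)\big(\xi_3(I)-\xi_4(I)\big),$$
where $\xi_i(I)$ indicates that the $i$th family of group $\alpha$ fires in $I$.

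At the start of each visit, the automaton tosses a fair coin $\alpha$. At the end, it multiplies a running sign by $Z_\alpha(I)$. In the first pass, it checks that the coins equal to $1$ select exactly one entry in each row, and that $G$ equals $1$ there. In the second pass, it checks that they select exactly one entry in each column.

Its output $Y\in\{-1,0,1\}$ is the running sign if all checks succeed, and $0$ otherwise. At the time $T$ of the last Poisson event, it enters one of three absorbing nodes according to $Y$. Only polynomially many nodes are needed.

**The means.** Renewal processes with a density and finite mean converge in total variation to their stationary versions [17, Ch. VII]. Let $\mathbf x_\pm$ be the species for the outputs $\pm1$. Variation of constants in (2) and dominated convergence give
$$\overline{\langle\mathbf x_\pm\rangle}=\int_0^\infty e^{-t}\Pr(T\le t,\ Y=\pm1)\,dt ,$$
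with stationary families on the right. The difference of the two means is therefore $\langle e^{-T}Y\rangle$.

Let $V(I,I')$ be the covariance of $\xi(I)$ and $\xi(I')$ for one stationary family. For fixed slots, independence gives
$$\langle Z_\alpha(I)Z_{\alpha'}(I')\rangle=4V(I,I')^2\,\mathbf 1\{\alpha=\alpha'\}.$$
Only coin sequences that agree in the two passes contribute. Those that also pass the checks are the permutation matrices supported on $G$, and each has probability $4^{-d^2}$. Thus
$$
\langle e^{-T}Y\rangle=\kappa_d(f)\operatorname{per}G,\qquad
\kappa_d(f)=\Big\langle e^{-T}\prod_{i,j}V(I_{ij},I'_{ij})^2\Big\rangle ,
$$
where $I_{ij}$ and $I'_{ij}$ are the two slots of entry $(i,j)$.

At its first Poisson event, let the automaton choose this procedure with probability $1/(k+1)$. Otherwise, let it run the procedure for the identity matrix and reverse the sign. This gives the identity in (3).

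**Positivity of $\kappa_d(f)$.** Let $\mu$ be the mean interval, $F$ the distribution function, and $u=\sum_{l\ge1}f^{*l}$ the renewal density. If $u=1/\mu$ almost everywhere, Laplace transforms show that $f$ is exponential. Hence there is a bounded set $U$ of positive measure, separated from $0$, consisting of Lebesgue points of $u$ at which $u\ne1/\mu$.

Let $I$ be an interval of small length $\ell$, let $I'=I+t$ with $t\in U$, and let $n_I,n_{I'}$ count the events of one family in them. Then
$$\langle n_I\rangle=\frac\ell\mu,\qquad
\langle n_In_{I'}\rangle=\frac1\mu\int_I\int_{I'}u(t_2-t_1)\,dt_2\,dt_1 .$$
Every event in $I$ except the first is preceded by an interval of length at most $\ell$. Every event in $I'$ except the last is followed by one. Replacing counts by indicators therefore changes these expectations by relative amounts at most $2F(\ell)$, which tends to $0$. It follows that
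$$\frac{V(I,I+t)}{\ell^2}\longrightarrow\frac1\mu\Big(u(t)-\frac1\mu\Big)\ne0\qquad(\ell\to0).$$

By continuity of translation in $L^1$, for small $\epsilon>0$ there is a $t$ with $t+l\epsilon\in U$ for all integers $|l|\le d^2$. Place the slots of the first pass at $\epsilon,\dots,d^2\epsilon$, and those of the second at $t+\epsilon,\dots,t+d^2\epsilon$. Give them a common, sufficiently small length. Every covariance in $\kappa_d(f)$ is then nonzero.

These covariances are continuous in the endpoints of the slots, and the Poisson times have positive density on all increasing tuples. Therefore $\kappa_d(f)>0$. ∎
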